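# Aggregation via preselection by empirical risks

Claude

*Autonomous unpublished manuscript*

**Abstract** Lecué and Mendelson obtained an optimal aggregation procedure by minimizing the empirical risk in the convex hull of a preselected subset of a dictionary of $M$ functions. Their preselection uses both the empirical risks of the functions and the distances between them. We show that the distances are needed. If the subset is chosen from the empirical risks alone, the best possible rate is of order
$$\frac{\log M}{n}+\min\Big\{\frac Mn,\ n^{-3/4}\sqrt{\log(2+Mn^{-1/4})}\Big\}.$$
If $J$ subsets are allowed and $M\ge\sqrt n$, the exponent $3/4$ becomes exactly $1-4^{-J}$. On the other hand, comparing the minimal empirical risks in the convex hulls of the $k$ leading functions gives an optimal procedure with no tuning parameter and no sample splitting.

**Mathematics Subject Classification** 62G08 · 62C20

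## 1 Introduction

This article determines how well one can aggregate by ranking the estimators, discarding some of them, and minimizing the empirical risk in the convex hull of the others.

Let $(X,Y)$ have law $\nu$ on $\Omega\times[-1,1]$, and let $\mu$ be the law of $X$. A dictionary is a family $F=(f_1,\dots,f_M)$ of $M\ge2$ functions from $\Omega$ to $[-1,1]$, with repetitions allowed. Given $n$ independent copies of $(X,Y)$, put
$$R(f)=\mathbb E(f(X)-Y)^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2 .$$
Let $f^F$ and $\hat f$ minimize $R$ and $R_n$ in $F$, with ties broken by the index. The *excess risk* of a function $g$ is $R(g)-R(f^F)$.

The smallest excess risk that can be guaranteed is of order $(\log M)/n$ [17]. It is attained with high probability by the star algorithm [1] and by $Q$-aggregation [12]. Empirical minimization in $F$ does not attain it, and neither does empirical minimization in $\mathrm{conv}(F)$ [10,11]. Lecué and Mendelson [10] proved that the latter becomes optimal if a first sample is used to replace $F$ by
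$$\big\{f\in F:\ R_n(f)\le R_n(\hat f)+C\max\{\alpha\|f-\hat f\|_n,\alpha^2\}\big\}.\tag{1.1}$$
Here $\|\cdot\|_n$ is the empirical $L_2$ norm, $\alpha^2=(x+\log M)/n$, and $x$ is a confidence parameter.

They point out that the distance in (1.1) separates their set from the usual sets of almost minimizers, as in [13] (see also [8]), which have the form
$$\hat F(\tau)=\{f\in F:\ R_n(f)\le R_n(\hat f)+\tau\}.$$
The later optimal preselections [5,7,15,16] also use distances. In practice, however, a library of models is often pruned by validation scores alone before it is combined [2]. We therefore consider the following procedures, based on three independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$.

**Definition 1.1** A *risk-based procedure with $J$ hulls* has three steps.

1. A possibly randomized rule receives only the vector $(R_n(f_i))_{i\le M}$, computed on $\mathcal D_1$. It returns nonempty sets $S_1,\dots,S_J\subset\{1,\dots,M\}$.
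2. For each $j$, the function $\tilde f_j$ minimizes the empirical risk on $\mathcal D_2$ in $\mathrm{conv}\{f_i:i\in S_j\}$.
3. The output is a convex combination of $\tilde f_1,\dots,\tilde f_J$, whose weights may depend in any way on $F$ and on the three samples.

Let $\Psi_J(n,M,x)$ be the infimum of all $r$ for which some such procedure has excess risk at most $r$ with probability at least $1-e^{-x}$, for every $\Omega$, $F$ and $\nu$. The procedure may depend on $n$, $M$ and $x$.

For $J=1$ the third step is void, and one obtains the procedure of [10] with (1.1) replaced by an arbitrary rule that ignores distances.

**Question 1.2** *Can a risk-based procedure be optimal? If not, what is its best rate?*

We have not found this question in the literature. Our first result answers it for one hull, up to absolute constants in all three parameters.

**Theorem A** *There is an absolute constant $c_0$ such that, if $c_0\le x\le n-\log M$, then*
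$$\Psi_1(n,M,x)\asymp\frac{x+\log M}{n}+\min\Big\{\frac Mn,\ \frac{x^{1/4}}{n^{3/4}}\sqrt{\log\Big(2+\frac{M}{(nx)^{1/4}}\Big)}\Big\}.$$
*The rate is attained by $\hat F(\tau)$ with $\tau\asymp\sqrt{x/n}+(x+\log M)/n$.*

Thus, at a fixed confidence, the distance in (1.1) can be dispensed with only when $M$ is bounded or $\log M\gtrsim\sqrt n$. For $M\le n^{1/4}$, no risk-based pruning improves on the rate of the whole convex hull. For $M\asymp\sqrt n$, the size of the counterexample in [10], pruning improves $n^{-1/2}$ to $n^{-3/4}\sqrt{\log n}$ and no further.

One may try to repair this by using several pruning levels. Each additional hull divides the remaining gap in the exponent by four.

**Theorem B** *There is an absolute constant $c_0$ such that, if $J\ge1$, $M\ge\sqrt n$ and $c_0\log(J+1)\le x\le n-\log M$, then*
$$\Psi_J(n,M,x)\asymp\frac{x+\log M}{n}+\Big(\frac{x^{1/3}\log^{2/3}M}{n}\Big)^{1-4^{-J}}.$$
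*The implied constants do not depend on $J$.*

The successive exponents are $3/4,\ 15/16,\ 63/64,\dots$ For $M\ge\sqrt n$ polynomial in $n$, the number of hulls needed to reach the optimal rate is of order $\log\log n$ (Remark 5.5).

If the number of hulls is not restricted, a single sample suffices. Order the dictionary so that $R_n(f_{(1)})\le\dots\le R_n(f_{(M)})$, and let $g_k$ minimize $R_n$ in $\mathrm{conv}\{f_{(1)},\dots,f_{(k)}\}$. Let $\hat k$ be the largest $k$ such that
$$R_n(f_{(1)})-R_n(g_k)\ \ge\ R_n(f_{(k)})-R_n(f_{(1)}).\tag{1.2}$$
In words, the combination must beat its best member by as much as the best member beats the worst. This holds for $k=1$.

**Theorem C** *There is an absolute constant $c$ such that, for every $x\ge1$, with probability at least $1-e^{-x}$,*
$$R(g_{\hat k})\le R(f^F)+c\,\frac{x+\log M}{n}.$$

Hence $g_{\hat k}$ is optimal at all confidence levels at once. The procedure based on (1.1) is known not to have this property [6].

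The upper bounds in Theorems A and B cannot be proved as in [10], where the first step is to show that $f^F$ survives the preselection. Our thresholds are too small for that. We prove instead that when $f^F$ is discarded, the survivors are so spread out that their convex hull makes up for the loss. This is a relative of the multiple peaks phenomenon for Gaussian fields, due to Chatterjee [3] and to Ding, Eldan and Zhai [4]. The idea of producing near-minimizers by refreshing a small part of the randomness comes from those works.

Section 2 explains the exponents and Sect. 3 collects the tools. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5.

Throughout, $L=\log M$, $x\ge1$ and $\alpha^2=(x+L)/n$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm, $\ell_f=(f(X)-Y)^2$, and $P$, $P_n$ for the true and empirical means. All constants are positive and absolute. The values of $c,c_1,\dots$ may vary, while $C_1,C_2,\dots$ are fixed. The symbol $\asymp$ means equality up to such constants.

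## 2 The role of the metric in preselection

The discussion in this section is informal; only the notation in (2.1) is used later. Think of $x$ as fixed and of $M$ as large.

Suppose that $\hat F(\tau)$ has diameter $D$. Empirical minimization in its convex hull costs about $D\sqrt{L/n}$. If $D^2$ is much larger than $\tau$, the midpoint of two distant survivors gains about $D^2$, which covers this cost. If $D^2$ is comparable to $\tau$, there may be no gain at all. So the threshold $\tau$ has a price of $\sqrt{\tau L/n}$.

The threshold cannot be too small either. A function at distance $d$ from $\hat f$ may be better than $\hat f$ by $d/\sqrt n$ and yet look worse by the same amount. A rule that does not see $d$ must allow for $d\asymp1$. This forces $\tau\gtrsim n^{-1/2}$ and gives the rate $r_1=n^{-3/4}\sqrt L$.

If $f^F$ survives and $\|\hat f-f^F\|^2$ is much larger than $r_1$, the midpoint of $\hat f$ and $f^F$ gains enough to cancel the error. A second hull therefore only has to deal with $d\lesssim\sqrt{r_1}$, and it can use the threshold $\sqrt{r_1x/n}$. Iterating leads to
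$$\kappa=\frac{x^{1/3}L^{2/3}}{n},\qquad r_j=\kappa^{1-4^{-j}},\qquad\text{so that}\quad r_0=1,\quad r_j=\sqrt{\frac Ln}\Big(\frac{r_{j-1}x}{n}\Big)^{1/4}.\tag{2.1}$$
Note that $\kappa\le\alpha^2$.

This reasoning treats the comparison of $\hat f$ with $f^F$ as if it involved two fixed functions. In general, keeping $f^F$ requires $\tau\asymp\sqrt{L/n}$, which leads only to the bound $(L/n)^{3/4}$. Lemma 4.1 removes this loss.

## 3 Preliminaries on empirical minimization

We use Bernstein's inequality in the following form. If $V_1,\dots,V_n$ are independent, $|V_i|\le8$ and $n^{-1}\sum\mathbb EV_i^2\le\sigma^2$, then with probability at least $1-2e^{-y}$,
$$\Big|\frac1n\sum_{i=1}^n(V_i-\mathbb EV_i)\Big|\le c\Big(\sigma\sqrt{\frac yn}+\frac yn\Big).\tag{3.1}$$

**Lemma 3.1** *There is an event $\mathcal A$ of probability at least $1-e^{-x}$ on which, for all $f,g\in F$,*
$$|(P_n-P)(\ell_f-\ell_g)|+\big|\|f-g\|_n^2-\|f-g\|^2\big|\le C_1\big(\alpha\min\{\|f-g\|,\|f-g\|_n\}+\alpha^2\big).$$

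*Proof* Both $|\ell_f-\ell_g|$ and $(f-g)^2$ are at most $4|f-g|$. So (3.1) and a union bound give the claim with $\|f-g\|$ in place of the minimum. That estimate implies $\|f-g\|\le c(\|f-g\|_n+\alpha)$, and the lemma follows. □

The next statement is part of the main theorem of [9].

**Theorem 3.2** [9] *Let $\tilde f$ be an empirical minimizer in the convex hull $\mathcal C$ of $m$ functions bounded by $1$. For every $y>0$, with probability at least $1-4e^{-y}$, one has $R(\tilde f)\le\min_{\mathcal C}R+c(m+y)/n$.*

We need a version that takes the diameter into account. Put $\psi(0)=0$ and
$$\psi(D)=\min\Big\{\frac Mn,\ \frac{D}{\sqrt n}\sqrt{\log\Big(2+\frac{M}{D\sqrt n}\Big)}\Big\}.$$
This function is nondecreasing, and $\psi(sD)\le s\psi(D)$ for $s\ge1$. Also $\psi(D)\le D\sqrt{2L/n}$ for $D\ge n^{-1/2}$, so $\psi(D)\le c(\alpha D+\alpha^2)$ for all $D$. The second term in Theorem A equals $\psi((x/n)^{1/4})$.

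**Lemma 3.3** *Let $\mathcal C$ be the convex hull of a fixed subset of $F$ of $L_2(\mu)$ diameter $D$, and let $\tilde f$ be an empirical minimizer in $\mathcal C$. With probability at least $1-e^{-x}$,*
$$R(\tilde f)\le\min_{\mathcal C}R+c(\psi(D)+\alpha^2).$$

*Proof* We may assume $D>0$. By Theorem 3.2, only the second term in the definition of $\psi$ needs attention. As in [9], we use Maurey's empirical method.

Let $f^{\mathcal C}$ minimize $R$ in $\mathcal C$ and put $\mathcal L_g=\ell_g-\ell_{f^{\mathcal C}}$. By convexity, $P\mathcal L_g^2\le16\|g-f^{\mathcal C}\|^2\le16P\mathcal L_g$ for $g\in\mathcal C$. There are at most $(e+eM/k)^k$ averages of $k$ elements of the subset. By (3.1), with probability at least $1-e^{-x}/2$, every such average $g$ satisfies
$$P\mathcal L_g\le2P_n\mathcal L_g+c\,\frac{x+k\log(e+eM/k)}{n}.$$

Let $g$ be the average of $k$ independent draws from the weights of $\tilde f$. The mean of $P\mathcal L_g$ is at least $P\mathcal L_{\tilde f}$. The mean of $P_n\mathcal L_g$ is at most $P_n\mathcal L_{\tilde f}+D_n^2/k\le D_n^2/k$, where $D_n$ is the empirical diameter. By Lemma 3.1, $D_n^2\le c(D^2+\alpha^2)$ with probability at least $1-e^{-x}/2$. Therefore
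$$P\mathcal L_{\tilde f}\le c\Big(\frac{D^2}{k}+\frac{k\log(e+eM/k)}{n}+\alpha^2\Big).$$

Take $u=D\sqrt n$, $\lambda=\log(2+M/u)$ and $k=\lceil u/\sqrt\lambda\rceil$. The first term is at most $u\sqrt\lambda/n$. The second is at most $c\alpha^2$ if $k=1$. Otherwise it is at most $cu\sqrt\lambda/n$, because $k\le2u/\sqrt\lambda$ and $M/k\le\sqrt\lambda e^\lambda$. □

Finally, let $\bar\phi$ be the average of $n\ge16$ independent symmetric signs. Then
$$\Pr\big(\sqrt n\,\bar\phi\in[t,t+1]\big)\ge\tfrac16e^{-(t+1)^2}\qquad(0\le t\le\sqrt n-1).\tag{3.2}$$
Indeed, the entropy bound for binomial coefficients [14, Chapter 10] gives $\Pr(n\bar\phi=l)\ge(2n)^{-1/2}e^{-l^2/n}$ for every possible value $l$. At least $\sqrt n/4$ such values lie in $[t\sqrt n,(t+1)\sqrt n]$.

## 4 The optimal preselection

Define
$$Z=R_n(f^F)-R_n(\hat f),\qquad\Delta=R(\hat f)-R(f^F),\qquad\xi=Z+\Delta=(P-P_n)(\ell_{\hat f}-\ell_{f^F}).$$
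Both $Z$ and $\Delta$ are nonnegative, and $f^F\notin\hat F(\tau)$ exactly when $Z>\tau$.

The following lemma says that a minimizer which overfits is not isolated. Its point is that the coefficient of $d$ does not involve $M$.

**Lemma 4.1** *The following holds if $C_2$ is large enough. Let $d>0$ and $\tau\ge C_2(d\sqrt{x/n}+\alpha^2)$. With probability at least $1-2e^{-x}$, the event $\mathcal A$ occurs and*
$$\|\hat f-f^F\|\le d\ \text{ and }\ \xi>\tau\quad\Longrightarrow\quad\operatorname{diam}\big(\hat F(\tau),L_2(\mu)\big)^2\ge32\xi .$$

*Proof* Let $B$ be the set of samples in $\mathcal A$ for which the implication fails. We must show that $\Pr(B)\le e^{-x}$.

On $B$ we have $0\le Z\le\xi$ and $\tau<\xi\le C_1(\alpha d+\alpha^2)\le\tau\sqrt{x+L}$. So $B$ is the union of the cells
$$B_{i,l}=B\cap\{2^i\tau<\xi\le2^{i+1}\tau\}\cap\{l\tau/16\le Z<(l+1)\tau/16\},$$
over integers $0\le i\le x+L$ and $0\le l\le2^{i+5}$. Fix a cell and put
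$$p=2^{-i-2},\qquad y=2(x+2i+6).$$
Then $py\le4x$ and $y\le18(x+L)$. On the cell, $\tau/4<p\xi\le\tau/2$.

Given the sample $\mathcal D$, form $\mathcal D'$ by replacing each observation, independently with probability $p$, by a fresh one. Primes will refer to $\mathcal D'$. Given the set of replaced indices and the observations that were kept, $\mathcal D$ and $\mathcal D'$ are independent and identically distributed. By Jensen's inequality,
$$\Pr(\mathcal D\in B_{i,l},\ \mathcal D'\in B_{i,l})\ge\Pr(B_{i,l})^2.\tag{4.1}$$
We bound the left side by two applications of (3.1).

First, condition on $\mathcal D\in B_{i,l}$ and put $\mathcal L=\ell_{\hat f}-\ell_{f^F}$. Then $(P_n'-P_n)\mathcal L$ is an average of independent variables, and its mean is $p\xi$. Their average second moment is at most $2p(P\mathcal L^2+P_n\mathcal L^2)\le cp(d^2+\alpha^2)$, because $\mathcal D\in\mathcal A$. So, with conditional probability at least $1-2e^{-y}$,
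$$|(P_n'-P_n)\mathcal L-p\xi|\le c\Big((d+\alpha)\sqrt{\frac{py}{n}}+\frac yn\Big)\le\frac\tau{16}.\tag{4.2}$$

Second, without conditioning, $(P_n'-P_n)(\ell_f-\ell_g)$ is an average of independent centered variables of variance at most $32p\|f-g\|^2$. So, with probability at least $1-2e^{-y}$,
$$|(P_n'-P_n)(\ell_f-\ell_g)|\le c\big(\alpha\sqrt p\,\|f-g\|+\alpha^2\big)\quad\text{for all }f,g\in F.\tag{4.3}$$

Suppose that both samples lie in $B_{i,l}$ and that (4.2) and (4.3) hold. Since $|Z'-Z|\le\tau/16$,
$$R_n'(\hat f)-R_n'(\hat f')=Z'-Z+(P_n'-P_n)\mathcal L\in[\tau/8,\tau].$$
The upper bound shows that $\hat f\in\hat F'(\tau)$. As $\mathcal D'\in B_{i,l}$, it follows that $p\|\hat f-\hat f'\|^2<32p\xi'\le16\tau$. The lower bound, the inequality $R_n(\hat f)\le R_n(\hat f')$ and (4.3) now give
$$\frac\tau8\le(P_n'-P_n)(\ell_{\hat f}-\ell_{\hat f'})\le c\big(4\alpha\sqrt\tau+\alpha^2\big).$$
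This is impossible when $\tau\ge C_2\alpha^2$ and $C_2$ is large.

By (4.1), $\Pr(B_{i,l})^2\le4e^{-y}$. Summing over the cells,
$$\Pr(B)\le\sum_{i\ge0}(2^{i+5}+1)\cdot2e^{-x-2i-6}\le e^{-x}.\qquad\square$$

**Theorem 4.2** *The following holds if $C_2$ is large enough. Let $d$ and $\tau$ be as in Lemma 4.1. Compute $\hat f$ and $\hat F(\tau)$ on $\mathcal D_1$, and let $\tilde f$ be an empirical minimizer on $\mathcal D_2$ in $\mathrm{conv}\,\hat F(\tau)$. With probability at least $1-3e^{-x}$, if $\|\hat f-f^F\|\le d$ then*
$$R(\tilde f)-R(f^F)\le C_3\alpha^2+\Big(C_3\psi(\sqrt\tau)-\tfrac18\|\hat f-f^F\|^2\Big)_+.$$

*Proof* Apply Lemma 4.1 to $\mathcal D_1$, and Lemma 3.3 to $\mathcal D_2$ conditionally on $\mathcal D_1$. Let $D$ be the diameter of $\hat F(\tau)$.

Some $g\in\hat F(\tau)$ satisfies $\|g-\hat f\|\ge D/2$, and on $\mathcal A$ we have $R(g)\le R(\hat f)+\tau+C_1(\alpha D+\alpha^2)$. Moreover,
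$$R\Big(\frac{g+\hat f}{2}\Big)=\frac{R(g)+R(\hat f)}2-\frac{\|g-\hat f\|^2}4 .$$
Comparing $\tilde f$ with this midpoint and using $\tau\ge C_2\alpha^2$, we get
$$R(\tilde f)-R(f^F)\le\Delta+\frac\tau2+c(\alpha D+\alpha^2)-\frac{D^2}{16}\le\Delta+\tau-\frac{D^2}{32}.\tag{4.4}$$

If $f^F\notin\hat F(\tau)$, then $\xi>\Delta+\tau$, and Lemma 4.1 shows that the right side of (4.4) is negative.

Assume now that $f^F\in\hat F(\tau)$, and put $\hat d=\|\hat f-f^F\|\le D$. Then
$$\Delta\le\xi\le C_1(\alpha\hat d+\alpha^2)\le D^2/64+\tau.$$
Hence the right side of (4.4) is negative unless $D\le12\sqrt\tau$. In that case $\psi(D)\le12\psi(\sqrt\tau)$. The midpoint of $\hat f$ and $f^F$ lies in the hull, and its excess risk is $\Delta/2-\hat d^2/4\le c\alpha^2-\hat d^2/8$. Lemma 3.3 gives the claim. □

*Proof of the upper bound in Theorem A* Take $d=2$ and $\tau=C_2(2\sqrt{x/n}+\alpha^2)$. The properties of $\psi$ give $\psi(\sqrt\tau)\le c\big(\psi((x/n)^{1/4})+\alpha^2\big)$. Apply Theorem 4.2, and replace $x$ by $2x$ to absorb the factor $3$ in the probability. □

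*Proof of the upper bound in Theorem B* We have $\kappa\ge1/n$, so $r_J\le e\kappa\le e\alpha^2$ once $4^J\ge\log n$. Since $\log n\le2L$ and $\Psi_J$ is nonincreasing in $J$, we may assume that $J\le\lceil L\rceil$.

For a constant $\Gamma\ge2$, put
$$s_j=\Gamma\sqrt{r_j+\alpha^2}\quad(0\le j\le J),\qquad\tau_j=C_2\big(s_{j-1}\sqrt{x/n}+\alpha^2\big)\quad(1\le j\le J),$$
and select the sets $\hat F(\tau_1),\dots,\hat F(\tau_J)$. By (2.1),
$$\psi(\sqrt{\tau_j})\le\sqrt{2\tau_jL/n}\le c\sqrt\Gamma\,(r_j+\alpha^2).$$
We may therefore fix $\Gamma$ so that $C_3\psi(\sqrt{\tau_j})\le s_j^2/8$ for every $j$.

With probability at least $1-3Je^{-x}$, the conclusion of Theorem 4.2 holds for all the pairs $(d,\tau)=(s_{j-1},\tau_j)$. Let $j\le J$ be the largest index with $\|\hat f-f^F\|\le s_{j-1}$; it exists because $s_0\ge2$. If $j<J$, then $\|\hat f-f^F\|>s_j$, so $\tilde f_j$ has excess risk at most $C_3\alpha^2$. If $j=J$, its excess risk is at most $C_3\alpha^2+s_J^2/8\le c(r_J+\alpha^2)$.

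Output an empirical minimizer on $\mathcal D_3$ in $\mathrm{conv}\{\tilde f_1,\dots,\tilde f_J\}$. By Theorem 3.2, this adds at most $c(J+x)/n\le c_1\alpha^2$. The total probability of failure is at most $(3J+4)e^{-x}$, and it remains to replace $x$ by $2x$. □

*Proof of Theorem C* Let $G_k$ and $H_k$ be the left and right sides of (1.2). Both are nonnegative and nondecreasing in $k$. Comparing $g_k$ with the midpoint of $f_{(1)}$ and $f_{(k)}$ gives
$$\|f_{(k)}-f_{(1)}\|_n^2\le4G_k+2H_k.$$
This is at most $6G_{\hat k}$ if $k\le\hat k$, and at most $6H_k$ if $k>\hat k$.

Write $f^F=f_{(k^*)}$ and put $T=R_n(f^F)-R_n(g_{\hat k})=H_{k^*}+G_{\hat k}$. Then $f^F$ and $f_{(1)},\dots,f_{(\hat k)}$ all lie within empirical distance $\sqrt{6T}$ of $f_{(1)}$. For convex weights $\theta$,
$$R\Big(\sum_i\theta_if_i\Big)=\sum_i\theta_iR(f_i)-\frac12\sum_{i,l}\theta_i\theta_l\|f_i-f_l\|^2,$$
and the same identity holds for $R_n$ and $\|\cdot\|_n$. Applying Lemma 3.1 to each term, we find that on $\mathcal A$,
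$$R(g_{\hat k})-R(f^F)\le-T+c(\alpha\sqrt T+\alpha^2)\le c_1\alpha^2.\qquad\square$$

## 5 The lower bound

We build a random dictionary from $N$ blocks of decoys, each a rescaled and shifted variant of the example in [10]. A hull containing many decoys overfits. On the other hand, a useful function can hide among the decoys of any block.

Let $\Omega=[0,1]$ with Lebesgue measure, let $(\phi_i)$ be the Rademacher functions, and let $Y\equiv1$. Then
$$R(g)=1-2Pg+Pg^2\ge1-2Pg.\tag{5.1}$$
We write $\bar\phi_i$ for the empirical mean of $\phi_i$ on the sample under consideration.

Fix $N\ge J$, and disjoint blocks $I_1,\dots,I_N\subset\{1,\dots,M-1\}$ of size $m=\lfloor(M-1)/N\rfloor$. Given numbers $t$ and $\rho_1\ge\dots\ge\rho_N$, put
$$a_j=\frac{t\rho_j}{2\sqrt n},\qquad d_j=\rho_j^2\sqrt{\frac nx}.$$
The parameters will be chosen so that, for a large constant $C_4$,
$$1\le t\le\sqrt{x+L},\qquad\rho_N\ge32\alpha,\qquad d_1\le\frac18,\qquad m\ge C_4J^2e^{4t^2}\frac{\rho_1\sqrt n}{t}.\tag{5.2}$$
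These conditions imply $a_j\le\rho_j^2/64$, $\rho_j\le d_j\le1/8$ and $\alpha\le1/256$. In particular, every use of (3.2) below is within its range.

For $i\in I_j$, let
$$f_i=b_i\phi_i-a_j,$$
where the $b_i$ are independent and uniform on $[\rho_j,2\rho_j]$. These are the *decoys*. Put $f_i=0$ for the remaining indices. Let $\mathbb P_0$ be the joint law of this dictionary, the samples and the randomization of the rule. Under $\mathbb P_0$ we have $R(f^F)=1$.

For $i\in I_j$, let $\mathbb P_i$ be the law obtained by replacing $f_i$ with
$$h=1-\sqrt{1-U+d_j\phi_i},$$
where $U$ is independent of everything else and uniform on $[\rho_j^2,2\rho_j^2]$. Then $|h|\le U+d_j\le2d_j$ and $2h=h^2+U-d_j\phi_i$. Hence
$$R(h)=1-U\le1-a_N,\qquad 2h\le6d_j^2-d_j\phi_i.\tag{5.3}$$
All these functions are bounded by $1$.

**Lemma 5.1** *For $i\in I_j$, let $E_i$ be the event that $|\bar\phi_i|\le\rho_j/8$ on $\mathcal D_1$. Every event $E$ determined by $S_1,\dots,S_J$ satisfies*
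$$\mathbb P_i(E)\ge\tfrac16e^{-49x}\,\mathbb P_0(E\cap E_i).$$

*Proof* Under either law the $M$ empirical risks are independent, and only the law of the $i$-th one changes. So it suffices to compare the two laws of $z=R_n(f_i)-1$. We drop the index $j$.

Under $\mathbb P_0$,
$$z=b_i^2-2b_i(1+a)\bar\phi_i+2a+a^2.$$
On $E_i$ this lies in $[0,5\rho^2]$, and its derivative in $b_i$ is at least $\rho$. Thus the measure $\mathbb P_0(z\in\cdot\,,E_i)$ has density at most $\rho^{-2}\mathbf 1_{[0,5\rho^2]}$.

Under $\mathbb P_i$ we have $z=-U+d\bar\phi_i$. Its density at $w\rho^2$, for $0\le w\le5$, is
$$\rho^{-2}\Pr\big(\sqrt n\,\bar\phi_i\in[(w+1)\sqrt x,(w+2)\sqrt x]\big).$$
By (3.2), this is at least $\rho^{-2}e^{-49x}/6$. □

Call the block $I_j$ *heavy* for a set $S$ if $|S\cap I_j|\ge m/(4J)$. Put $q=1-J/(N+1)$.

**Lemma 5.2** *For every rule, at least one of the following holds.*

*(a) With $\mathbb P_0$-probability at least $q$, every selected set has a heavy block.*

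*(b) There are $j\le N$ and $i\in I_j$ such that, with $\mathbb P_i$-probability at least $qe^{-49x}/12$, every selected set containing $i$ has a heavy block $I_l$ with $l<j$.*

*Proof* Define the type of a set as the index of its first heavy block, or $N+1$ if it has none. The $J$ selected sets miss at least $N+1-J$ types. Hence some type $j$ is missed with $\mathbb P_0$-probability at least $q$. If $j=N+1$, then (a) holds.

Let $j\le N$, and let $H_i$ be the event described in (b). When type $j$ is missed, the sets with no heavy block before $I_j$ together cover fewer than $m/4$ elements of $I_j$. Therefore $\sum_{i\in I_j}\mathbb P_0(H_i)\ge3mq/4$.

By Hoeffding's inequality, $\mathbb P_0(E_i^c)\le2e^{-8(x+L)}\le1/(4M)\le q/4$. So $\mathbb P_0(H_i\cap E_i)\ge q/2$ for some $i\in I_j$, and Lemma 5.1 gives (b). □

From now on we condition on the dictionary and on the selected sets. Empirical quantities refer to $\mathcal D_2$.

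**Lemma 5.3** *Suppose that $I_l$ is heavy for $S$ and consists of decoys. With probability at least $1-1/(8J)$, the hull $\mathrm{conv}\{f_i:i\in S\}$ contains a function $g$ with $R_n(g)\le1-a_l$.*

*Proof* Drop the index $l$ from $a_l$ and $\rho_l$, and put $k=\lceil32\rho^2/a\rceil=\lceil64\rho\sqrt n/t\rceil$. By (5.2), $S\cap I_l$ contains $10J$ disjoint groups of at least $6ke^{4t^2}$ indices each.

Consider one group. The number of its indices with $\sqrt n\,\bar\phi_i\in[t,t+1]$ is binomial, and by (3.2) its mean is at least $k$. So with probability at least $1/2$ there are at least $k$ such indices. Let $g$ be the average of the first $k$ corresponding decoys. Then $P_ng\ge\rho t/\sqrt n-a=a$.

Given the values $\bar\phi_i$, the vectors $(\phi_i(X_s))_{s\le n}$ are independent, and each is exchangeable. Hence the conditional mean of $P_n(\phi_i\phi_{i'})$ is $\bar\phi_i\bar\phi_{i'}$ for $i\ne i'$. The chosen indices satisfy $0\le b_i\bar\phi_i\le8a$, so the conditional mean of $P_ng^2$ is at most
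$$2a^2+2\Big(\frac{4\rho^2}{k}+64a^2\Big)\le\frac a4+130a^2\le\frac a2.$$
With conditional probability at least $1/2$ we thus have $P_ng^2\le a$, and then $R_n(g)=1-2P_ng+P_ng^2\le1-a$.

The groups are independent, so they all fail with probability at most $(3/4)^{10J}\le1/(8J)$. □

**Theorem 5.4** *There are absolute constants $c_1,c_2$ with the following property. Suppose that either*

*(i) $J=N=1$ and $r=\psi((x/n)^{1/4})$, or*

*(ii) $M\ge\sqrt n$, $N\ge J$ and $r=r_N$.*

*If $r\ge c_1\alpha^2$, then for every risk-based procedure with $J$ hulls there are $F$ and $\nu$ such that, with probability at least $qe^{-49x}/24$, every convex combination of $\tilde f_1,\dots,\tilde f_J$ has excess risk at least $c_2r$.*

*Proof* We show that on the event given by Lemma 5.2, the conclusion has conditional probability at least $1/2$. Averaging over the random dictionary then yields a deterministic one.

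Any of the empirical minimizers can be written as
$$\tilde f=\sum_i\beta_i\phi_i-A+\theta h,\qquad\beta_i\ge0,\quad A\ge0,\quad0\le\theta\le1.$$
The first two terms collect the decoys, and $\theta=0$ if $h$ is not among the selected functions. Since $b_i\le4a_j\sqrt n/t$ for $i\in I_j$,
$$\sum_i\beta_i\le\frac{4A\sqrt n}{t}.\tag{5.4}$$
If the conclusion of Lemma 5.3 holds for the set in question, then
$$a_l\le1-R_n(\tilde f)\le2P_n\tilde f\le2\sum_i\beta_i\bar\phi_i+2\theta P_nh.\tag{5.5}$$

*Part (i).* Put $v=(nx)^{1/4}$ and, for a small constant $\varepsilon$,
$$t^2=\max\{1,\tfrac18\log(M/v)\},\qquad\rho_1=\varepsilon\min\{M,v\}/\sqrt n.$$
Then $a_1\ge\varepsilon r/8$, $d_1\le\varepsilon^2$ and $e^{4t^2}\rho_1\sqrt n\le e^4\varepsilon M$. Also $\rho_1\ge2a_1/\alpha\ge\varepsilon c_1\alpha/4$. So (5.2) holds if $\varepsilon$ is small and then $c_1$ is large.

In case (b) of Lemma 5.2 we have $j=1$, so $h$ is not selected. Then $P\tilde f\le0$, and the excess risk is at least $a_1$ by (5.1) and (5.3).

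In case (a), put $w_i=(\bar\phi_i-4t/\sqrt n)_+$. Integrating Hoeffding's inequality gives
$$\mathbb E\sum_iw_i^2\le\frac{2Me^{-8t^2}}{n}\le\frac{2\min\{M,v\}}n\le\frac{4a_1}\varepsilon.$$
With probability at least $1/2$, both (5.5) and $\sum w_i^2\le16a_1/\varepsilon$ hold. By (5.4) and the Cauchy–Schwarz inequality,
$$a_1\le32A+8\sqrt{a_1/\varepsilon}\,\Big(\sum_i\beta_i^2\Big)^{1/2}.$$
Consequently $R(\tilde f)-1=2A+A^2+\sum\beta_i^2\ge ca_1$.

*Part (ii).* Since $r_N\ge c_1\kappa\ge e\kappa$, we have $\kappa<1$ and $4^N\le\log(1/\kappa)$. Thus the $r_j$ decrease, $r_N\le1$ and $n\ge c_1$. Taking $c_1$ large, we may assume that $M$ exceeds any given absolute constant. In particular $\kappa\ge1/n$, so $4^N\le2L$.

Take $t=\sqrt L/10$ and $\rho_j=\frac1{50}r_j\sqrt{n/L}$. By (2.1),
$$a_j=\frac{r_j}{1000},\qquad d_j^2=\frac{r_{j-1}}{50^4},\qquad\text{so}\quad d_j^2\le\frac{a_l}{500}\ \text{ for }1\le l<j.\tag{5.6}$$
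The first three conditions in (5.2) hold for large $c_1$.

For the last condition, note that $(nr_1)^4=nL^2x$ and $x\le nr_1$, so $nr_1\le L^{2/3}n^{1/3}$. This gives $\rho_1\sqrt n/t\le n^{1/3}\le M^{2/3}$. Since $e^{4t^2}=M^{1/25}$ and $J\le N\le L$, the condition holds for large $M$.

With probability at least $1-2/M-1/8\ge1/2$, we have $\max_i|\bar\phi_i|\le2\sqrt{L/n}$, and (5.5) holds for every set to which Lemma 5.2 assigns a heavy block. Then (5.4) gives $\sum\beta_i\bar\phi_i\le80A$.

In case (a), every minimizer satisfies $P\tilde f=-A\le-a_N/160$. This inequality passes to convex combinations. By (5.1), they all have excess risk at least $a_N/80$.

In case (b), we claim that every minimizer satisfies $P\tilde f\le0$. This is clear if its set does not contain the index of $h$. Otherwise the set has a heavy block $I_l$ with $l<j$. Since $2\sqrt{L/n}\le d_j$, (5.3) gives $2P_nh\le7d_j^2$ and $Ph\le3d_j^2$. By (5.5) and (5.6),
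$$500d_j^2\le a_l\le160A+7d_j^2.$$
So $A\ge3d_j^2$, which proves the claim. By (5.1) and (5.3), every convex combination has risk at least $1$ and excess risk at least $a_N$. □

*Proof of the lower bounds in Theorems A and B* The bound $\Psi_J\ge c\alpha^2$ is classical and holds for arbitrary procedures; we recall a proof. Take $k$ disjoint sets of measure $p$, let $F$ consist of all sums of their indicators with signs $\pm1$, and let $Y=f(X)$ for a uniformly random $f\in F$. Suppose that the $3n$ observations miss $k'$ of the sets. Reversing the signs on those sets shows that the excess risk is at least $k'p$ with conditional probability at least $1/2$.

For $k=\lfloor\log_2M\rfloor$ and $p=1/(12n)$, Markov's inequality gives $k'\ge k/2$ with probability at least $1/2$. For $k=1$ and $p=x/(12n)$, we have $k'=1$ with probability at least $e^{-x/2}$. For $x\ge2$, these two choices give $\Psi_J\ge cL/n$ and $\Psi_J\ge cx/n$.

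Now use Theorem 5.4 with $N=J$ and with $x/100$ in place of $x$. This changes $r$ and $\alpha^2$ by constant factors only. If the hypothesis $r\ge c_1\alpha^2$ fails, the bound just proved suffices. Otherwise the excess risk is at least $c_2r$ with probability at least $e^{-0.49x}/(24(J+1))$. This exceeds $e^{-x}$ when $x\ge c_0\log(J+1)$ and $c_0$ is large. □

*Remark 5.5* Let $M\ge\sqrt n$ be polynomial in $n$, and fix a sufficiently small probability of failure. Theorem B, with $x$ increased by $c_0\log(J+1)$, shows that $J=\lceil\log_4\log n\rceil$ hulls give the rate $(\log M)/n$. Conversely, Theorem 5.4 with $x=1$ and $N=2J$ has $q\ge1/2$, and $nr_{2J}/\log M\to\infty$ if $16^J\le\sqrt{\log n}$. So the number of hulls that an optimal risk-based procedure needs is of order $\log\log n$.
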